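# A Short Proof of Linear Convergence for the Gradient Method with Curvature-Dependent Steplength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a $\mathcal C^2$ function on a Hilbert space, with minimizer $\bar x$, whose Hessian at each point $x$ lies between $m|x-\bar x|^qI$ and $M|x-\bar x|^qI$, where $q\ge0$ and $0<m\le M$. Baji and Cabot proved that, for small $h>0$, the iteration

$$x_{n+1}=x_n-\frac{h\,|\nabla\phi(x_n)|^2}{\langle\nabla^2\phi(x_n)\nabla\phi(x_n),\nabla\phi(x_n)\rangle}\,\nabla\phi(x_n)$$

contracts the gradient norm at every step, by a factor independent of the starting point. We derive this theorem in a few lines from the mean value inequality, without auxiliary lemmas. The proof gives a better factor and covers all $h<2m/M$, a range that cannot be enlarged when $q=0$. We also give a short proof for the implicit version of the iteration.

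*Keywords:* Convex minimization, gradient method, Cauchy steplength, nonexpansive map, proximal point algorithm

*Mathematics Subject Classification:* 65K10, 90C25

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. To minimize a convex function $\phi:H\to\mathbb R$ of class $\mathcal C^2$, one may run the gradient iteration

$$x_{n+1}=x_n-\lambda_n\nabla\phi(x_n) \tag{1}$$

with a steplength inversely proportional to the curvature of $\phi$ along the gradient:

$$\lambda_n=\frac{h\,|\nabla\phi(x_n)|^2}{\langle\nabla^2\phi(x_n)\nabla\phi(x_n),\nabla\phi(x_n)\rangle},\qquad h>0. \tag{2}$$

This is the *Gradient with Curvature Method* (GCM) of Baji and Cabot [2]. It discretizes a dynamical system of Alvarez and Cabot [1], and for quadratic $\phi$ and $h=1$ it is Cauchy's method [5].

The main theorem of [2] concerns functions whose Hessian is bounded below and above by $m|x-\bar x|^qI$ and $M|x-\bar x|^qI$. This is assumption $(\mathcal H)$ of Section 2. When $q>0$, such functions are not strongly convex and their gradients are not globally Lipschitz.

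**Theorem** ([2, Theorem 4.2]). *Assume $(\mathcal H)$. To each sufficiently small $h>0$ there corresponds $r\in[0,1[$ such that $|\nabla\phi(x_{n+1})|\le r|\nabla\phi(x_n)|$ for all sequences generated by (GCM) and all $n$.*

The only earlier proof that we know is the original one. It expands $|\nabla\phi(x_{n+1})|^2-|\nabla\phi(x_n)|^2$ into a negative term and a positive error. These are estimated separately, through a lower and an upper bound on increments of $\nabla\phi$ [2, Lemma 2.2, Claim 2.3 and Lemma 4.1]. The error is then absorbed by taking $h$ small.

Our proof has no error term. Freeze $\lambda=\lambda_n$ and put $T=I-\lambda\nabla\phi$. Then

$$\lambda\nabla\phi(x_n)=x_n-x_{n+1},\qquad \lambda\nabla\phi(x_{n+1})=T(x_n)-T(x_{n+1}),$$

so the theorem says that $T$ brings $x_n$ and $x_{n+1}$ closer together. A single bound on $T'$ shows both that the segment between these points stays in the ball where $T$ is nonexpansive, and that $T$ shortens this segment. Under $(\mathcal H)$, this proves the theorem for every $h\in\,]0,2m/M[$; see Theorem 4.1.

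The tools are classical. Bounding $I-\lambda\nabla^2\phi$ is the textbook way to treat constant steplengths for strongly convex functions [8, Section 1.4]; see [3, Lemma 4.1] for a version on a ball around a nondegenerate minimizer. Comparing the successive displacements of a nonexpansive map is standard in fixed point theory. The idea of integrating over the initial part of the segment, which stays away from $\bar x$, comes from [2, Claim 2.3]. Our contribution is to observe that the textbook argument, applied on the ball of radius $|x_n-\bar x|$ around $\bar x$, survives the degeneracy of the Hessian.

Later work on related methods uses different hypotheses. Smee, Roosta and Wright [9] study (2) with $h=1$, among other scalings, and obtain linear rates near nondegenerate minimizers. Berahas, Roberts and Roosta [4] obtain linear rates for certain functions with flat minima, using steplengths given by a local smoothness oracle. Davis, Drusvyatskiy and Jiang [7] combine constant and Polyak steps to get local, nearly linear convergence under fourth-order growth. A short proof for convex functions with a unique minimizer appears in [6].

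Section 2 fixes the hypotheses. Section 3 deals with the implicit scheme, and Section 4 with (GCM) and two of its variants. The proof of Theorem 4.1 does not use Section 3.

## 2. Standing assumptions

We write $\|\cdot\|$ for the operator norm and order self-adjoint operators by their quadratic forms. The hypothesis of [2] is the following, with the convention $0^0=1$.

$(\mathcal H)$ *The function $\phi:H\to\mathbb R$ is $\mathcal C^2$ and has a minimizer $\bar x$, and there are constants $q\ge0$ and $0<m\le M$ with*

$$m|x-\bar x|^q\,I\ \le\ \nabla^2\phi(x)\ \le\ M|x-\bar x|^q\,I\qquad\text{for all }x\in H. \tag{3}$$

In all computations we translate the origin so that $\bar x=0$. Since $\nabla\phi(0)=0$,

$$\langle\nabla\phi(x),x\rangle=\int_0^1\langle\nabla^2\phi(tx)x,x\rangle\,dt\ \ge\ \frac{m}{q+1}|x|^{q+2}. \tag{4}$$

Thus the gradient vanishes only at $0$. For $x_n\neq0$ the steplength (2) is therefore well defined, and (3) gives

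$$\frac hM\le\lambda_n|x_n|^q\le\frac hm. \tag{5}$$

As in [2], a sequence that reaches $\bar x$ remains there by convention. All our estimates are trivial from that index on.

We shall use two standard facts. A self-adjoint operator $A$ with $-cI\le A\le cI$ satisfies $\|A\|\le c$. A $\mathcal C^1$ map $T:H\to H$ satisfies the mean value inequality

$$|T(y)-T(x)|\le|y-x|\int_0^1\|T'(x+t(y-x))\|\,dt. \tag{6}$$

## 3. The implicit scheme: proximal point with curvature

The algorithm (PPC) of [2] is

$$x_{n+1}=x_n-\lambda_n\nabla\phi(x_{n+1}),$$

with $\lambda_n$ given by (2). Equivalently, $x_{n+1}$ is the unique minimizer of $\phi+|\cdot-x_n|^2/(2\lambda_n)$. The next statement contains [2, Theorem 3.2], and its contraction factor is the square of the one obtained there.

**Theorem 3.1.** *Assume $(\mathcal H)$ and let $h>0$. Every sequence generated by (PPC) satisfies, for all $n\in\mathbb N$,*

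$$|\nabla\phi(x_{n+1})|\le\Big(1+\frac{hm}{(q+1)M}\Big)^{-1}|\nabla\phi(x_n)|.$$

**Proof.** Write $x=x_n\ne0$, $y=x_{n+1}$ and $g=\nabla\phi(y)$, so that $x=y+\lambda_ng$. By (4) we have $\langle x,y\rangle\ge0$. Hence $z_t=tx+(1-t)y$ satisfies $|z_t|\ge t|x|$ for $t\in[0,1]$. By (3) and (5),

$$\langle\nabla\phi(x),g\rangle=|g|^2+\lambda_n\int_0^1\langle\nabla^2\phi(z_t)g,g\rangle\,dt\ \ge\ \Big(1+\frac{hm}{M}\int_0^1t^q\,dt\Big)|g|^2.$$

The Cauchy–Schwarz inequality finishes the proof. $\square$

## 4. The explicit scheme: gradient with curvature

### 4.1. Linear convergence of (GCM)

**Theorem 4.1.** *Assume $(\mathcal H)$, let $0<h<2m/M$, and set*

$$\delta=\min\Big\{\frac{hm}{M},\ 2-\frac{hM}{m}\Big\}\in\,]0,1].$$

*Every sequence generated by (GCM) satisfies, for all $n\in\mathbb N$,*

$$|x_{n+1}-\bar x|\le|x_n-\bar x|\qquad\text{and}\qquad|\nabla\phi(x_{n+1})|\le\Big(1-\frac{\delta}{2(q+1)}\Big)|\nabla\phi(x_n)|. \tag{7}$$

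**Proof.** Write $x=x_n\ne0$, $y=x_{n+1}$ and $\lambda=\lambda_n$. With this fixed $\lambda$, let $T(z)=z-\lambda\nabla\phi(z)$, so that $T(0)=0$ and $T(x)=y$. By (5),

$$\delta\le\lambda m|x|^q\le\lambda M|x|^q\le2-\delta. \tag{8}$$

On the ball $|z|\le|x|$, (3) and (8) give $\delta(|z|/|x|)^qI\le\lambda\nabla^2\phi(z)\le(2-\delta)I$, and hence

$$\|T'(z)\|=\|I-\lambda\nabla^2\phi(z)\|\le1-\delta\,(|z|/|x|)^q. \tag{9}$$

In particular $T$ is nonexpansive on this ball, so $|y|=|T(x)-T(0)|\le|x|$. For $t\in[0,1]$, the point $z_t=(1-t)x+ty$ therefore lies in the ball and satisfies $|z_t|\ge(1-2t)|x|$. By (6) and (9),

$$\frac{|\nabla\phi(y)|}{|\nabla\phi(x)|}=\frac{|T(x)-T(y)|}{|x-y|}\le\int_0^1\|T'(z_t)\|\,dt\le1-\delta\int_0^{1/2}(1-2t)^q\,dt=1-\frac{\delta}{2(q+1)}.\qquad\square$$

This proves the theorem quoted in the introduction. The rest of the paper consists of complements.

**Remark 4.2.** The proof in [2] gives the factor $\big(1-\frac{hm}{2(q+1)M}\big)^{1/2}$, and the absorption of its error term forces $h\le\frac{1}{2(q+1)}(m/M)^3$. For all $h\le m/M$ we have $\delta=hm/M$, so the factor in (7) is the square of that one.

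As in [2, Remark 3.3], the iterates also converge geometrically, because (4) implies $|x_n-\bar x|^{q+1}\le\frac{q+1}{m}|\nabla\phi(x_n)|$.

**Remark 4.3.** When $q=0$, the range $h<2m/M$ cannot be enlarged, whatever the values of $m$ and $M$. Choose a continuous integrable function $b:\mathbb R\to[0,1]$ equal to $1$ at every positive integer. Define $\phi$ on $\mathbb R$ by

$$\phi''=M-(M-m)b,\qquad\phi(0)=\phi'(0)=0.$$

Then $(\mathcal H)$ holds with $q=0$, and $\phi'(x)-Mx$ is bounded. If $x_0=k$ is a positive integer, then $\lambda_0=h/m$ and $x_1=(1-hM/m)k+O(1)$. Consequently

$$\frac{|\phi'(x_1)|}{|\phi'(x_0)|}\longrightarrow\Big|1-\frac{hM}{m}\Big|\qquad\text{as }k\to\infty.$$

For $h\ge2m/M$ this limit is at least $1$, so no factor $r<1$ is valid for all starting points.

### 4.2. A steplength with a different exponent

Baji and Cabot also consider

$$\lambda_n=\frac{h\,|\nabla\phi(x_n)|^p}{\langle\nabla^2\phi(x_n)\nabla\phi(x_n),\nabla\phi(x_n)\rangle},\qquad p>2. \tag{10}$$

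We recover the rate of [2, Theorem 4.3] under an explicit condition on $h$. The condition involves $x_0$, and the one-dimensional example in [2, Section 4.2] shows that such a dependence is necessary.

**Corollary 4.4.** *Assume $(\mathcal H)$, and let $p>2$ and $h>0$ satisfy $h|\nabla\phi(x_0)|^{p-2}\le m/M$. Put $a=\frac{hm}{2(q+1)M}$. The sequence generated by (1) and (10) satisfies*

$$|\nabla\phi(x_n)|\le\big((p-2)\,a\,n\big)^{-1/(p-2)}\qquad\text{for all }n\ge1.$$

**Proof.** Let $\gamma_n=|\nabla\phi(x_n)|$ and $s=p-2$. Step $n$ is a step of (GCM) with parameter $h\gamma_n^s$. By induction and Theorem 4.1, this parameter never exceeds $m/M$, and $\gamma_{n+1}\le(1-a\gamma_n^s)\gamma_n$. Since $(1-u)^{-s}\ge1+su$ for $u\in[0,1[$, we get $\gamma_{n+1}^{-s}\ge\gamma_n^{-s}+sa$ whenever $\gamma_{n+1}>0$. Summing these inequalities gives the result. $\square$

### 4.3. A finite-difference steplength

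Replacing the Hessian in (2) by a difference quotient gives

$$\lambda_n=\frac{h\,\varepsilon_n|\nabla\phi(x_n)|^2}{\langle\nabla\phi(x_n+\varepsilon_n\nabla\phi(x_n))-\nabla\phi(x_n),\nabla\phi(x_n)\rangle}. \tag{11}$$

Theorem 4.4 of [2] treats this rule under the assumption that $(x_n)$ is bounded, and the constants in its proof depend on the bound. With our argument, boundedness becomes a conclusion.

**Corollary 4.5.** *Assume $(\mathcal H)$, and let $0<h<2m/M$ and $0<\varepsilon_n\le\bar\varepsilon$ for all $n$. The sequence generated by (1) and (11) satisfies (7) with the following constant, which depends on $x_0$:*

$$\delta=\min\Big\{\frac{hm}{CM},\ 2-\frac{hM}{m}\Big\},\qquad\text{where }C=\big(1+\bar\varepsilon M|x_0-\bar x|^q\big)^q.$$

**Proof.** Suppose inductively that $0<|x_n|\le|x_0|$, and put $g=\nabla\phi(x_n)$. We have $\langle g,x_n\rangle\ge0$ by (4), and $|g|\le M|x_n|^{q+1}$ by (3) and (6). Hence

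$$|x_n|^q\le|x_n+t\varepsilon_ng|^q\le C|x_n|^q\qquad\text{for }t\in[0,1].$$

The denominator of (11) equals $\varepsilon_n\int_0^1\langle\nabla^2\phi(x_n+t\varepsilon_ng)g,g\rangle\,dt$. By (3) it is positive, and $h/(CM)\le\lambda_n|x_n|^q\le h/m$. Thus (8) holds with the new $\delta$. The proof of Theorem 4.1 uses no other property of the steplength, so (7) holds at step $n$. In particular $|x_{n+1}|\le|x_0|$, which continues the induction. $\square$
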